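# The Jacobi Ensembles between Two Walls with Arbitrary Covariance: Quantum Painlevé VI and an Exploding Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that all eigenvalues of a Jacobi-MANOVA matrix lie between two walls when its two Wishart matrices have different covariances. For every size $N$, every $\beta>0$ and all degrees of freedom $M_1,M_2>N-1$, we prove that this probability solves a case of the $N$-particle quantum Painlevé VI equation, with the population eigenvalues as particles. It is the unique bounded solution with the natural boundary values, and it equals the probability that an explicit diffusion never explodes. As applications, we bound the dependence between the extreme eigenvalues uniformly in the covariance (from both sides when $M_1,M_2\ge N-1+2/\beta$), and we compute the cost of anisotropy to second order around equal covariances.

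## 1. Introduction

The Jacobi ensemble describes the eigenvalues $\lambda_1,\dots,\lambda_N$ of $\mathcal W_1(\mathcal W_1+\mathcal W_2)^{-1}$, where $\mathcal W_1,\mathcal W_2$ are independent $N\times N$ Wishart matrices with $M_1,M_2$ degrees of freedom and covariances $\Sigma_1,\Sigma_2$. Their law depends on the covariances through the eigenvalues $\sigma=(\sigma_1,\dots,\sigma_N)$ of $\Sigma_1\Sigma_2^{-1}$, and it extends to every Dyson index $\beta>0$. Our object is
$$P=\Pr\nolimits_\sigma(\zeta_1\le\lambda_{\min},\ \lambda_{\max}\le\zeta_2),\qquad 0<\zeta_1<\zeta_2<1,$$
the acceptance probability of Roy's two-sided test of $\Sigma_1=\Sigma_2$.

For $\sigma=\mathbf 1$, Ramli, Katzav and Pérez Castillo [1] computed the large-$N$ rate of $P$ from a Coulomb gas between two walls, and Wang and Zeng [2] have proved their formula. At finite $N$, still with $\sigma=\mathbf 1$, there are nonlinear equations in the walls for $\beta=2$, relations between different sizes for $\beta=1,4$, and Pfaffian formulas [3, 4, 5]. For general $\sigma$ there are determinants when $\beta=2$ [6]. With only one wall the probability is a hypergeometric function of matrix argument [7], which obeys the differential system of Muirhead and Kaneko [8, 9].

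A different description is available for scaling limits at a single edge. These are non-explosion probabilities of diffusions, and they solve linear parabolic equations in finitely many spikes [10, 11, 12]. Rumanov identified the one-spike equations as quantum Painlevé II and III [13].

The gas of [1] has exactly four marked points, $0,\zeta_1,\zeta_2,1$, which is the number that Painlevé VI requires. We therefore ask: *does the two-wall probability obey such an equation at finite $N$, for every $\beta$, once the covariance is allowed to vary?* It does. We know of no earlier equation or diffusion of this kind for two walls and general covariance.

Throughout, $\beta>0$, $M_1,M_2>N-1$ and $\sigma\in(0,\infty)^N$. Put
$$m_j=\frac{\beta M_j}2,\quad m=m_1+m_2,\quad n=\frac{\beta(N-1)}2,\quad r_j=m_j-n>0,\quad a=\frac{\zeta_1}{1-\zeta_1},\quad b=\frac{\zeta_2}{1-\zeta_2}.$$
Let $N_-$ and $N_+$ count the eigenvalues below $\zeta_1$ and above $\zeta_2$. Write
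$$\partial_i=\sigma_i\frac{\partial}{\partial\sigma_i},\qquad H_i=\partial_i^2+\frac\beta2\sum_{l\ne i}\frac{\sigma_i+\sigma_l}{\sigma_i-\sigma_l}\,\partial_i .$$
Equations are understood by continuity where coordinates coincide.

**Theorem 1.** *For every function $G$, the expectation $u=\mathbb E_\sigma G(N_-,N_+)$ satisfies*
$$\sum_{i=1}^N\Big[\frac{(\sigma_i+a)(\sigma_i+b)}{\sigma_i}H_i+\Big(r_1\sigma_i-\frac{r_2ab}{\sigma_i}\Big)\partial_i\Big]u=(m_1b-m_2a)\,a\,\partial_au+(m_1a-m_2b)\,b\,\partial_bu. \tag{1}$$
*In particular, $P$ satisfies (1).*

The function $u$ is unchanged by a common scaling of $\sigma,a,b$. In terms of $y_i=-\sigma_i/b$ and the cross-ratio $\xi=a/b$, equation (1) becomes
$$m\,\xi(\xi-1)\,\partial_\xi u=\sum_i y_i(y_i-1)(y_i-\xi)\Big[\partial_{y_i}^2+\Big(\frac{1-m_2}{y_i}+\frac{m-n}{y_i-1}-\frac n{y_i-\xi}+\sum_{l\ne i}\frac\beta{y_i-y_l}\Big)\partial_{y_i}\Big]u. \tag{2}$$
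For $N=1$ this is a non-stationary Heun, or quantum Painlevé VI, equation [14]. For general $N$ it has the multi-particle form associated with the Inozemtsev model [15, 16].

For probabilistic purposes, set
$$x_i=\log\frac{\sigma_i}{\sqrt{ab}},\qquad t=\frac12\log\frac ba,\qquad w_\pm(x,t)=e^{\pm x}+\cosh t.$$
Then $\partial_i=\partial/\partial x_i$, and (1) reads
$$\partial_tu+\sum_i\big[A(x_i,t)H_i+B(x_i,t)\partial_i\big]u=0,\qquad A=\frac{w_++w_-}{m\sinh t},\quad B=\frac{r_1w_+-r_2w_-}{m\sinh t}. \tag{3}$$
This is the backward equation of the system
$$dX_i=\sqrt{2A(X_i,s)}\,dW_i+\Big[B(X_i,s)+\frac\beta2A(X_i,s)\sum_{l\ne i}\coth\frac{X_i-X_l}2\Big]ds, \tag{4}$$
where the $W_i$ are independent Brownian motions. Start it at time $s=t$ from $x$. The walls sit at $\pm s$ and recede.

Particles can reach infinity in finite time. When $j_-$ of them reach $-\infty$ and $j_+$ reach $+\infty$, remove them and continue with
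$$(N,M_1,M_2)\ \longmapsto\ (N-j_--j_+,\ M_1-j_+,\ M_2-j_-). \tag{5}$$

**Theorem 2.** *The total numbers of particles that reach $-\infty$ and $+\infty$ in finite time have the joint law of $(N_-,N_+)$. In particular,*
$$P=\Pr(\text{the diffusion never explodes}).$$
*Moreover, $P$ is the only bounded $C^{2,1}$ solution of (3) on $\mathbb R^N\times(0,\infty)$, symmetric in $x$, such that*

- *$u\to0$ as $\max_i|x_i|\to\infty$, locally uniformly in $t$;*
- *$u\to1$ as $t-\max_i|x_i|\to\infty$.*

Our first application compares $P$ with the one-wall probabilities $P_{\min}=\Pr_\sigma(\lambda_{\min}\ge\zeta_1)$ and $P_{\max}=\Pr_\sigma(\lambda_{\max}\le\zeta_2)$.

**Theorem 3.** *For every $\sigma$ one has $P\le P_{\min}P_{\max}$. If $M_1,M_2\ge N-1+2/\beta$, then also*
$$P\ \ge\ (1-\xi)^{\gamma}\,P_{\min}P_{\max},\qquad \gamma=\frac{\beta NM_1M_2}{M_1+M_2}. \tag{6}$$
*If $M_1,M_2\le N-1+2/\beta$, inequality (6) is reversed.*

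For real matrices with $\sigma=\mathbf 1$, the first inequality is due to Dykstra and Hewett [17]. Our second application, Theorem 4, obtains the second-order response of $P$ to anisotropy from the rate function of [1].

Section 2 defines the ensemble, and Section 3 derives the equation. Section 4 treats the diffusion. Sections 5 and 6 contain the applications, Section 7 gives two exact checks, and Section 8 concludes. Technical calculations are collected in the appendices.

## 2. Correlated Jacobi Ensembles: some preliminaries

Write $p(z)=\sum_iz_i$ and $\Delta(z)=\prod_{i<l}|z_i-z_l|$. Inverses and shifts of vectors are taken coordinatewise. We use the operators
$$E_j=\sum_iz_i^j\partial_{z_i},\qquad D_j=\sum_iz_i^j\partial_{z_i}^2+\beta\sum_{i\ne l}\frac{z_i^j}{z_i-z_l}\partial_{z_i},$$
with a superscript indicating the variables when needed.

The Jack polynomials $C_\kappa$ are homogeneous symmetric eigenfunctions of $D_2$. The series
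$$\mathcal E(z,y)=\sum_\kappa\frac{C_\kappa(z)C_\kappa(y)}{|\kappa|!\,C_\kappa(\mathbf 1)}$$
is entire, satisfies $\mathcal E(z,y+h)=e^{hp(z)}\mathcal E(z,y)$, and is the Bessel function of type $A$ [18]. By Rösler's theorem [19], for real $z$ it equals $\int e^{\langle\eta,y\rangle}\mu_z(d\eta)$, where $\mu_z$ is a probability measure on the convex hull of the permutations of $z$. Hence
$$|\mathcal E(-z,y)|\le e^{-p(z)\min_i\operatorname{Re}y_i}\qquad(z\in[0,\infty)^N). \tag{7}$$
By the symmetry between $z$ and $y$, the $z$-derivatives obey the same bound up to constants when $y$ is positive.

The $\beta$-Wishart law $\mathcal W_M(\sigma)$ is built recursively. Let $v_j\in(0,\infty)^j$ have independent entries whose squares are standard gamma variables. Their shapes are $\beta/2$, except for the last, which is $\beta(M-j+1)/2$. The vectors $v_1,\dots,v_N$ are independent. Let $T_j$ be the $j\times j$ identity matrix with its last column replaced by $v_j$. Define $z^{(j)}$ as the decreasingly ordered spectrum of
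$$T_j\operatorname{diag}(z^{(j-1)},\sigma_j)T_j^{\mathsf T}=\operatorname{diag}(z^{(j-1)},0)+\sigma_jv_jv_j^{\mathsf T}. \tag{8}$$
By [20, Theorem 3], for real $M>N-1$ the density of $z=z^{(N)}$ is
$$c\prod_i\sigma_i^{-\beta M/2}z_i^{\beta(M-N+1)/2-1}\;\Delta(z)^\beta\,\mathcal E(-z,\sigma^{-1}), \tag{9}$$
with $c$ independent of $\sigma$.

Following Dubbs and Edelman [7], draw $z\sim\mathcal W_{M_2}(\sigma^{-1})$, then draw $f\sim\mathcal W_{M_1}(z^{-1})$, and put $\lambda_i=f_i/(1+f_i)$. For $\beta=1,2,4$ this is the matrix ensemble of the Introduction. In the variables $f_i$, the walls are at $a$ and $b$.

By (9), the unordered $f_i$ have density $\rho=\varpi R$, where
$$\varpi(f)=\prod_if_i^{r_1-1}\Delta(f)^\beta,\qquad R=c'\prod_i\sigma_i^{m_2}\,K(\sigma,f),$$
$$K(\sigma,f)=\int_{(0,\infty)^N}\mathcal E(-z,\sigma)\,\mathcal E(-z,f)\,\omega(z)\,dz,\qquad \omega(z)=\prod_iz_i^{m-n-1}\Delta(z)^\beta .$$
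The bound (7) shows that $K$ is analytic on $(0,\infty)^{2N}$. The normalization of (9) with $M=M_1+M_2$ gives $K(\mathbf 1,f)\propto\prod_i(1+f_i)^{-m}$. So at $\sigma=\mathbf 1$ we recover the Jacobi density
$$\rho_0(\lambda)\propto\prod_i\lambda_i^{r_1-1}(1-\lambda_i)^{r_2-1}\Delta(\lambda)^\beta .$$

The following facts are proved in Appendix A. Bracketed indices denote ordered coordinates.

**Lemma 1.** *The ensembles for all $\sigma$ can be coupled so that:*

*(i) each $f_{(i)}$ is nondecreasing in each $\sigma_l$;*

*(ii) $\max_i|\log f_{(i)}-\log\sigma_{(i)}|$ is bounded by a finite random variable that does not depend on $\sigma$.*

*Furthermore:*

*(iii) Suppose $j_-$ coordinates of $\sigma$ tend to $0$, $j_+$ tend to $\infty$, and the others tend to a positive vector $\sigma'$. Then $j_-$ of the $f_i$ tend to $0$ and $j_+$ tend to $\infty$. The others converge in law to the ensemble with population eigenvalues $\sigma'$ and parameters (5).*

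## 3. Analytics: The Kernel Identity

The plan is to transfer the operator in (1) from $\sigma$ to $f$, where it becomes a divergence. For $N=1$, $K$ is proportional to the Euler kernel $(\sigma+f)^{-m}$, whose action on Heun operators is classical. Kernels of product form for Inozemtsev operators appear in [21]. Our $K$ is not of product form, and we use instead the commutator technique of Baker and Forrester [18].

All integrations by parts rest on one observation. For $c>0$, the function $z_i\prod_lz_l^{c-1}\Delta(z)^\beta$ is absolutely continuous in $z_i$ and vanishes at $z_i=0$. Its $z_i$-derivative is locally integrable on the closed orthant. Indeed, the worst factor is $z_i^cz_l^{c-1}|z_i-z_l|^{\beta-1}$, which is integrable in polar coordinates.

### 3.1 Symmetries of the kernel

Set
$$U=E_2+mp,\qquad V=D_2+(m-n+1)E_1,\qquad Z=D_3+(m-2n+1)E_2 .$$

**Lemma 2.** *The following operators annihilate $K$:*
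$$\begin{array}{ll}
\text{(a)}\ \ E_0^\sigma-E_0^f, &\text{(b)}\ \ E_1^\sigma+E_1^f+Nm,\\[2pt]
\text{(c)}\ \ U^\sigma-U^f, &\text{(d)}\ \ V^\sigma-V^f,\\[2pt]
\text{(e)}\ \ D_1^\sigma+D_1^f+(m-n+1)E_0^\sigma,\quad &\text{(f)}\ \ Z^\sigma+Z^f+(m+n+1)U^\sigma .
\end{array}$$

*Proof.* Both $E_0^\sigma$ and $E_0^f$ multiply the integrand of $K$ by $-p(z)$, which gives (a). The measure $\omega\,dz$ is homogeneous of degree $Nm$, which gives (b).

The function $\mathcal E(-z,y)$ is annihilated by $E_0^z+p(y)$, by $E_1^z-E_1^y$ and by $D_2^z-D_2^y$. By Appendix B, the commutator of the first and third is $2D_1^z+2(E_2+np)^y$. Therefore
$$U^y\mathcal E(-z,y)=-\big(D_1+(m-n)E_0\big)^z\mathcal E(-z,y),\qquad V^y\mathcal E(-z,y)=V^z\mathcal E(-z,y).$$
The operators $D_1+(m-n)E_0$ and $V$ equal $\omega^{-1}\sum_i\partial_{z_i}\,\omega z_i^j\,\partial_{z_i}$ for $j=1$ and $j=2$. Integration by parts moves them from one factor $\mathcal E$ in $K$ to the other. This proves (c) and (d).

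Finally, Appendix B gives
$$[E_0,V]=2D_1+(m-n+1)E_0,\qquad [V,U]=2Z+(m+n+1)U .$$
Commuting (a) with (d), and using (a) again, gives (e). Commuting (d) with (c), and using (c) again, gives (f). ∎

Define $\widetilde K(\sigma^{-1},f^{-1})=\prod_i(\sigma_if_i)^mK(\sigma,f)$. Identities (a) and (c) integrate to
$$K(\sigma+h,f)=K(\sigma,f+h),\qquad \widetilde K(\sigma+h,f)=\widetilde K(\sigma,f+h)\qquad(h>0). \tag{10}$$
For $\sigma$ in a compact set and $h$ small, it follows that
$$K(\sigma,f)=\prod_i\big[(\sigma_i-h)(f_i+h)\big]^{-m}\;\widetilde K\Big(\frac1{\sigma-h}-h,\ \frac1{f+h}+h\Big).$$
Both $(1+f_i)/(f_i+h)$ and $1/(f_i+h)+h$ are positive analytic functions of $\lambda_i\in[0,1]$. Hence the density of $\lambda$ is
$$\rho_0(\lambda)L(\sigma,\lambda),\qquad L\propto R\prod_i(1+f_i)^m, \tag{11}$$
with $L$ analytic on $(0,\infty)^N\times[0,1]^N$, including the boundary of the cube. In particular, $u$ is smooth in $\sigma$, and $u$ and its $\sigma$-derivatives are $C^1$ in $(\sigma,a,b)$.

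### 3.2 Proof of Theorem 1

Let $\mathcal B$ be the operator on the left of (1). In the notation of Section 2,
$$\mathcal B=ab\,[D_1+(1-m_2)E_0]+(a+b)\,[D_2+(1-n)E_1]+[D_3+(1-n+r_1)E_2].$$
Put $q(f)=f(f-a)(b-f)$ and $\ell(f)=m_1(a+b)f-mf^2$. We claim that
$$\mathcal B^\sigma\rho=\sum_i\partial_{f_i}J_i,\qquad J_i=\varpi\,\big[q(f_i)\,\partial_{f_i}R+\ell(f_i)R\big]. \tag{12}$$
Divide both sides by $c'\varpi\prod_i\sigma_i^{m_2}$. By Appendix B, the operators that then act on $K$ are as follows.

| Coefficient of | Left side, in $\sigma$ | Right side, in $f$ |
|---|---|---|
| $ab$ | $D_1+(m_2+1)E_0$ | $-D_1-r_1E_0$ |
| $a+b$ | $V+(m_2-m_1)E_1+Nm_2^2$ | $V+(m_1-m_2)E_1+Nm_1^2$ |
| $1$ | $Z+m_2U$ | $-Z-(m_1+n+1)U$ |

The entries of the first row agree on $K$ by (a) and (e), those of the second by (b) and (d), and those of the third by (c) and (f). This proves (12).

The function $u$ is a linear combination of integrals of $\rho$ over boxes whose sides are $(0,a)$, $(a,b)$ or $(b,\infty)$. Integrate (12) over such a box. In the variables $\lambda$, the $i$th component of the flux is
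$$\rho_0(\lambda)\Big[\frac{q(f_i)}{(1+f_i)^4}\,\partial_{\lambda_i}L+\frac{(1+f_i)\ell(f_i)-mq(f_i)}{(1+f_i)^3}\,L\Big].$$
The cubic terms in the second numerator cancel. Both fractions are therefore polynomials in $\lambda_i$ divisible by $\lambda_i(1-\lambda_i)$. By (11) and the observation on integration by parts, no flux passes through $0$ or $1$.

At a wall $q$ vanishes, so $J_i=\ell(f_i)\rho$ there. The signed integrals of $\rho$ over the faces at a wall add up to the derivative of the box probability with respect to that wall. Thus
$$\mathcal Bu=\ell(a)\,\partial_au+\ell(b)\,\partial_bu,$$
which is (1). ∎

## 4. The Diffusion between Receding Walls

We first construct (4). Use the coordinate $\chi=\int_0^x(2A(x',s))^{-1/2}dx'$. The noise becomes $dW_i$, and the interaction becomes
$$\frac\beta2\sum_{l\ne i}\partial_{\chi_i}\log\Big|\sinh\frac{x_i-x_l}2\Big|=\frac\beta2\sum_{l\neq i}\frac1{\chi_i-\chi_l}+\text{a smooth function}.$$
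So (4) is Dyson's Brownian motion with an additional smooth drift.

For every $\beta>0$ and every starting point, including coincident ones, Dyson's equation has a unique ordered solution whose interaction terms are locally integrable in time [22]. Girsanov's theorem on increasing compact sets then constructs (4) until the time $T\le\infty$ at which $X$ has left every compact set. Collision times have Lebesgue measure zero.

Call the evolution up to $T$ a *stage*. There are two cases.

### 4.1 Case 1: $T<\infty$ – an explosion

Let $g(x)=\tanh^j(x/2)$, with $j\ge1$ an integer. Then $g'$ and $g''$ are $O(e^{-|x|})$. On compact time intervals, $Ag'$, $Ag''$, $Bg'$ and $\partial_x(Ag')$ are bounded. Hence so is
$$\coth\frac{x_i-x_l}2\,\big[(Ag')(x_i)-(Ag')(x_l)\big].$$
Thus $\sum_ig(X_i)$ has bounded drift and diffusion coefficients, and it converges as $s\uparrow T$.

These power sums, for $j=1,\dots,N$, determine the ordered configuration continuously. So $X$ converges in $[-\infty,\infty]^N$, and at least one limit is infinite. Rule (5) is therefore well defined. It preserves $M_1,M_2>N-1$, and there are at most $N$ stages.

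### 4.2 Case 2: $T=\infty$ – the walls outrun the particles

We show that almost surely on this event
$$s-\max_i|X_i(s)|\to\infty. \tag{13}$$
Let $Y=X_{\max}-s$, and introduce the clock $d\tau=A(X_{\max},s)\,ds$. At $x=X_{\max}$,
$$w_++w_-=(e^{-x}+e^s)(1+e^Y),\qquad w_-+\sinh s=e^{-x}+e^s .$$
In particular $A\ge2(1+e^Y)/m$, so $\tau\to\infty$.

Every $\coth$ acting on the top particle is at least $1$, and $r_1+r_2\le m$. The drift of $Y$ per unit of $\tau$ is therefore at least
$$n+\frac{r_1w_+-r_2w_--m\sinh s}{w_++w_-}\ \ge\ m_1-\frac m{1+e^Y}.$$
Its quadratic variation is $2\tau$.

Put $\phi(y)=\int_{-\infty}^ye^{m_2\eta}(1+e^\eta)^{-m}d\eta$. This function is bounded and strictly increasing, and $\phi''/\phi'=-m_1+m/(1+e^y)$. So $\phi(Y)$ is a bounded submartingale. It converges, and its quadratic variation $2\int\phi'(Y)^2d\tau$ is finite. Consequently $Y$ tends to $+\infty$ or to $-\infty$.

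Suppose $Y\to+\infty$. The drift bound and the strong law for martingales give $Y\ge m_1\tau/2$ eventually. Then
$$\int ds=\int \frac{d\tau}A\le\frac m2\int e^{-Y}d\tau<\infty,$$
contradicting $T=\infty$. Hence $Y\to-\infty$. The symmetry $x\mapsto-x$, $M_1\leftrightarrow M_2$ treats the bottom particle, and (13) follows.

### 4.3 Proof of Theorem 2

Suppose $k_-$ and $k_+$ particles have been removed at the two ends by time $s$. Define
$$\mathcal M_s=\mathbb E\,G(k_-+N_-,\ k_++N_+).$$
The expectation refers to the ensemble with the current parameters, population eigenvalues $e^{X_i(s)}$ and walls $e^{\pm s}$. If no particle remains, put $\mathcal M_s=G(k_-,k_+)$.

By (3) and Itô's formula, $\mathcal M$ is a local martingale during each stage. It is continuous at explosions by Section 4.1 and Lemma 1(iii), since the limiting ensemble has a density. Being bounded, it is a martingale.

By (13) and Lemma 1(ii), it converges to $G$ evaluated at the final removal counts. Its initial value is $\mathbb E_\sigma G(N_-,N_+)$. As $G$ is arbitrary, the two joint laws agree.

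Lemma 1(ii) also shows that $P$ has the stated boundary values. If $u$ is any bounded symmetric solution with these values, then $u(X(s),s)$ is a bounded martingale during the first stage, with limit $1_{\{T=\infty\}}$. Thus $u=\Pr(T=\infty)=P$. ∎

## 5. The Interaction of the Two Walls

We prove Theorem 3 by following $P_{\min}P_{\max}$ along the diffusion, in the manner of Herbst and Pitt [23]. Both factors solve (3). During the first stage their product has drift
$$2\sum_iA(X_i,s)\,\partial_iP_{\min}\,\partial_iP_{\max}. \tag{14}$$
By Section 4 and Lemma 1(ii), the product tends to $1_{\{T=\infty\}}$.

Lemma 1(i) gives $\partial_iP_{\min}\ge0\ge\partial_iP_{\max}$. So the product is a bounded supermartingale, and $P\le P_{\min}P_{\max}$.

For (6) we need the size of these derivatives. Shifting $f$ by $a$ and using (10) gives
$$P_{\min}=\prod_i\Big(\frac{\sigma_i}{\sigma_i+a}\Big)^{m_2}\;\mathbb E_{\sigma+a}\prod_i\Big(1+\frac a{f_i}\Big)^{r_1-1}. \tag{15}$$
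The density of $f'=f^{-1}$ is $c'\prod_i\sigma_i^{-m_1}(f_i')^{r_2-1}\Delta(f')^\beta\widetilde K(\sigma^{-1},f')$. Shifting $f'$ by $1/b$ therefore gives
$$P_{\max}=\prod_i\Big(\frac b{\sigma_i+b}\Big)^{m_1}\;\mathbb E_{\sigma b/(\sigma+b)}\prod_i\Big(1+\frac{f_i}b\Big)^{r_2-1}. \tag{16}$$

The hypothesis of (6) says that $r_1,r_2\ge1$. By Lemma 1(i), the expectation in (15) is then nonincreasing in each $\sigma_i$, and the one in (16) is nondecreasing. Hence
$$\partial_i\log P_{\min}\le\frac{m_2a}{\sigma_i+a},\qquad -\partial_i\log P_{\max}\le\frac{m_1\sigma_i}{\sigma_i+b}. \tag{17}$$

Along the diffusion $a=e^{-s}$ and $b=e^s$, so $A=(\sigma_i+a)(\sigma_i+b)/(m\sigma_i\sinh s)$. When (17) is inserted into (14), all dependence on $\sigma_i$ cancels:
$$2\sum_iA\,|\partial_i\log P_{\min}|\,|\partial_i\log P_{\max}|\le\frac{2Nm_1m_2}m\,\frac{e^{-s}}{\sinh s}=\frac d{ds}\log(1-e^{-2s})^\gamma .$$
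Thus $(1-e^{-2s})^\gamma P_{\min}P_{\max}$ is a bounded submartingale with limit $1_{\{T=\infty\}}$. Since $\xi=e^{-2t}$, this is (6).

If $r_1,r_2\le1$, both inequalities in (17) reverse, and the same process is a supermartingale. ∎

Under the hypothesis of (6) we have $\gamma\ge1$, and so
$$0\le1-\frac P{P_{\min}P_{\max}}\le\gamma\xi$$
for every covariance, however small the probabilities are. For example, take $M_j=O(N)$, with $\zeta_1$ and $1-\zeta_2$ of order $N^{-2}$, the hard-edge scale. The two events are then independent up to a relative error $O(N^{-2})$, uniformly in $\sigma$.

## 6. The Cost of a Weak Anisotropy

Let $P_0(\zeta_1,\zeta_2)$ denote $P$ at $\sigma=\mathbf 1$, and put $\delta_j=\zeta_j(1-\zeta_j)\partial_{\zeta_j}$. For fixed $\beta$ and $M_j/N\to1+\alpha_j$ with $0<\alpha_j<\infty$, the limit
$$\Phi(\zeta_1,\zeta_2)=-\lim_{N\to\infty}\frac{\log P_0}{\beta N^2}$$
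exists and is the explicit rate of [1, Section 4.5]; see [2, equations (1.18)–(1.19)].

**Theorem 4.** *Let $N\ge2$ and $\sigma_i=e^{\epsilon\eta_i}$, where $\sum_i\eta_i=0$ and $\sum_i\eta_i^2=1$. Put $\Lambda_N=\partial_\epsilon^2\log P\,|_{\epsilon=0}$. Then*
$$(N-1)\Big(1+\frac{\beta N}2\Big)\Lambda_NP_0=\sum_{j=1}^2(m_1-m\zeta_j)\,\delta_jP_0-\frac1N(\delta_1+\delta_2)^2P_0. \tag{18}$$
*In the large-$N$ regime above, at every point where $\Phi$ is differentiable,*
$$-\lim_{N\to\infty}\frac{\Lambda_N}{\beta N}=\sum_{j=1}^2\big[1+\alpha_1-(2+\alpha_1+\alpha_2)\zeta_j\big]\delta_j\Phi+2(\delta_1\Phi+\delta_2\Phi)^2. \tag{19}$$

*Proof.* By symmetry, the first $\epsilon$-derivative of $P$ vanishes at $0$. The second is $\mu=(\partial_1^2-\partial_1\partial_2)P=\Lambda_NP_0$.

Write $\delta=\delta_1+\delta_2=a\partial_a+b\partial_b$. Scale invariance gives $\sum_i\partial_iP=-\delta P$. At $\sigma=\mathbf 1$ it follows that
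$$\sum_i\partial_i^2P=\frac{\delta^2P_0}N+(N-1)\mu.$$
With $Q=(1+a)(1+b)$, the interaction terms in (1) tend to $n[NQ\mu-(1-ab)\delta P_0]$. Hence the left side of (1) is
$$Q\Big[\frac{\delta^2P_0}N+(N-1+nN)\mu\Big]-(m_1-m_2ab)\,\delta P_0 .$$
Move the last term to the right and divide by $Q$. The coefficient of $\delta_1P_0$ becomes $(m_1-m_2a)/(1+a)=m_1-m\zeta_1$, and similarly for $\delta_2P_0$. This proves (18).

For large $N$ we have $r_1,r_2>1$, so $\rho_0$ is log-concave on ordered configurations. By Prékopa's theorem, $\log P_0$ is concave in $(\zeta_1,\zeta_2)$. The gradient of $-\log P_0/(\beta N^2)$ therefore converges to that of $\Phi$ wherever $\Phi$ is differentiable.

At $\sigma=e^h\mathbf 1$ one has $L=\prod_ie^{m_2h}(\lambda_i+e^h(1-\lambda_i))^{-m}$. Differentiating twice in $h$ gives
$$\delta^2\log P_0=m^2\operatorname{Var}\Big(\sum_i\lambda_i\Big)-m\,\mathbb E\sum_i\lambda_i(1-\lambda_i),$$
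with moments taken under $\rho_0$ conditioned on the walls.

The Hessian of $-\log\rho_0$ is at least $(r_1-1)I$. The Brascamp–Lieb inequality [24] bounds the variance by $N/(r_1-1)=O(1)$. Thus $\delta^2P_0/P_0=(\delta\log P_0)^2+O(N^2)$. Dividing (18) by $\beta^2N^3P_0/2$ gives (19). ∎

## 7. Two Exact Checks

**One eigenvalue.** For $N=1$, let $F_b=\Pr_\sigma(f\le b)$. Then $b\,\partial_bF_b=-\partial_1F_b\propto b^{m_1}\sigma^{m_2}(\sigma+b)^{-m}$, so
$$\partial_1^2F_b=\Big(m_2-\frac{m\sigma}{\sigma+b}\Big)\partial_1F_b .$$
Substitution confirms (1) for $F_b$, and likewise for $F_a$.

This case also shows why there are two walls. Suppose $\mathsf A\,\partial_1^2+\mathsf B\,\partial_1+\sum_jc_j\,a_j\partial_{a_j}$ annihilates every $F_{a_j}$, with the $c_j$ independent of $\sigma$. Subtracting two of the resulting equations forces $\mathsf A$ to be a constant multiple of $(\sigma+a_j)(\sigma+a_l)/\sigma$. With three distinct walls, this is possible only if $\mathsf A=0$.

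**Flat weights.** If $r_1=r_2=1$, then (6) is an equality. Together with (15) and (16), it gives
$$P=\prod_{i=1}^N\Big(\frac{\sinh t}{\cosh x_i+\cosh t}\Big)^{\nu},\qquad \nu=n+1 .$$
Substitute this into (3), multiplied by $m\sinh t/P$. The one-particle terms give $2\nu(\nu-1)\sum_i\cosh x_i$. The interaction gives $-2\nu n\sum_i\cosh x_i$, because
$$\coth\frac{x_i-x_l}2\,(\sinh x_i-\sinh x_l)=\cosh x_i+\cosh x_l.$$
The two contributions cancel. For square complex matrices, the product also follows by integrating the matrix density over the positive definite matrices $\mathcal W_1-a\mathcal W_2$ and $b\mathcal W_2-\mathcal W_1$.

## 8. Summary and Conclusions

For all $\beta>0$ and $M_1,M_2>N-1$, the joint distribution of the extreme Jacobi eigenvalues is characterized by one linear equation in the population eigenvalues and the cross-ratio. The associated diffusion counts the eigenvalues beyond each wall, and it controls the interaction of the walls uniformly in the covariance.

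We have not determined the large-$N$ rate function for a general covariance, since Theorem 4 concerns only the second derivative at $\sigma=\mathbf 1$. Nor do we claim that the exponent in (6) is optimal outside the case $r_1=r_2=1$. The large-$N$ limit of (3) is a natural starting point for the first of these problems.

## Appendix A. Properties of the recursive model

We prove Lemma 1 for one Wishart draw $z\sim\mathcal W_M(\sigma)$, and then compose two draws.

The matrix (8) increases in the positive semidefinite order with $\sigma_j$ and with each entry of $z^{(j-1)}$. By induction, the ordered output is nondecreasing in $\sigma$.

By the min-max principle, each ordered eigenvalue of $T_jDT_j^{\mathsf T}$ lies between $\|T_j^{-1}\|^{-2}$ and $\|T_j\|^2$ times the corresponding eigenvalue of $D$. Sorting does not increase distances in the supremum norm. Hence
$$\max_i|\log z_{(i)}-\log\sigma_{(i)}|\le2\sum_j\log\max(\|T_j\|,\|T_j^{-1}\|).$$
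The Jacobi construction involves two draws and two inversions, so (i) and (ii) follow.

For (iii), the law (9) is symmetric in $\sigma$, so we may insert its coordinates in decreasing order. The first $j_+$ steps produce eigenvalues that tend to infinity.

Consider a later step at which $\sigma_j$ has a positive finite limit. Let $T'$ be obtained from $T_j$ by deleting the first $j_+$ rows and columns. Let $D'$ be the limit of the corresponding block of $\operatorname{diag}(z^{(j-1)},\sigma_j)$, which exists by induction. Since $T_j^{-1}$ is upper triangular, the inverse of (8) tends to
$$0\oplus(T'D'T'^{\mathsf T})^{-1}.$$
The matrix $T'$ has the law of $T_{j-j_+}$ with $M$ replaced by $M-j_+$. So the finite eigenvalues follow the recursion for $\mathcal W_{M-j_+}$.

In the last $j_-$ steps, $\sigma_jv_jv_j^{\mathsf T}\to0$. Each such step adds an eigenvalue tending to $0$ and changes no other limit.

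Apply this first to $\mathcal W_{M_2}(\sigma^{-1})$, where $j_-$ inputs diverge, and then to $\mathcal W_{M_1}(z^{-1})$, where $j_+$ inputs diverge. This gives (5). ∎

## Appendix B. Useful identities

Write $p_j=\sum_iz_i^j$. Symmetrization gives
$$\beta\sum_{i\ne l}\frac{z_i^j}{z_i-z_l}=jn\,p_{j-1}\qquad(j=0,1,2).$$
The commutators used in Lemma 2 follow from $[E_0,E_1]=E_0$, $[E_1,U]=U$ and
$$[E_0,D_2]=2D_1,\qquad[D_2,p]=2E_2+2np,\qquad[D_2,E_2]=2D_3+2(1-n)E_2 .$$
In the last of these, the one-particle part is $[z^2\partial_z^2,z^2\partial_z]=2z^3\partial_z^2+2z^2\partial_z$. The pair $(i,l)$ contributes
$$\beta\,\frac{z_i^2(z_i+z_l)}{z_i-z_l}\,\partial_{z_i}=\beta\Big(\frac{2z_i^3}{z_i-z_l}-z_i^2\Big)\partial_{z_i}.$$

For the left column of the table, put $\pi=\prod_i\sigma_i^{m_2}$. Then $\pi^{-1}E_j\pi=E_j+m_2p_{j-1}$, and
$$\pi^{-1}D_j\pi=D_j+2m_2E_{j-1}+m_2\big(m_2-1+(j-1)n\big)p_{j-2}\qquad(j=1,2,3).$$
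For the right column, we have the operator identities
$$\varpi^{-1}\sum_i\partial_{f_i}\,\varpi f_i^j\,\partial_{f_i}=D_j+(r_1+j-1)E_{j-1}\qquad(j=1,2,3),$$
$$\varpi^{-1}\sum_i\partial_{f_i}\,\varpi f_i^j=E_j+(r_1+j-1+jn)\,p_{j-1}\qquad(j=1,2).$$
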